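# Randomized Search Segmentation in Logit Platform Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online platform can show different search results to buyers it cannot tell apart, and it can leave each seller unsure of which rivals a buyer sees. We ask what this freedom is worth. Buyers are ex ante identical and follow the multinomial logit model. Single-product sellers without costs or capacity limits compete in prices, and the display depends neither on prices nor on a buyer's private tastes. For one announced display, Zheng and Srikant showed that displaying all products maximizes social welfare, while displaying the best $k$ products, for some $k$, maximizes revenue. We allow arbitrary random displays, private signals to sellers and mixed equilibria. For social welfare, displaying all products remains uniquely optimal. For revenue, randomization can be strictly better. When qualities are equal we find the exact optimum: show a uniformly random set of $k$ or $k+1$ products and tell the sellers nothing. For arbitrary qualities, no mechanism earns more than $8/7$ times the revenue of the best top-$k$ display, and the ratio can exceed $1.06$.

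## 1 Introduction

Marketplaces for lodging, retail and freelance work decide which sellers appear in response to a search, and they leave prices to the sellers. The list need not be the same in every search. A platform may rotate its listings, so that a host appears alone for one guest and beside a close competitor for the next. A host who cannot tell these guests apart must serve both at one price. Rotation therefore gives the platform some control over prices that a fixed list does not.

Zheng and Srikant [15] studied the choice of a fixed list under multinomial logit (MNL) demand and Bertrand competition. They replace a population of identical buyers by one representative buyer, who sees one set of products. They show that social welfare is maximized by displaying everything. Revenue is maximized by a *quality-order mechanism*, which displays the $k$ best products for some $k$.

In this paper we ask whether the representative buyer loses anything: *should identical buyers see identical search results?* If every display is announced to the sellers, a lottery over displays only averages the outcomes in [15]. If it is not, the displays are linked through the sellers' prices. Demand becomes a mixture of logit demands, and the closed form for the equilibrium is lost. The platform may also reveal different information to different sellers.

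The answer depends on the objective. *Treating identical buyers differently never increases social welfare. It can increase revenue, but by at most one seventh.*

The welfare result is not a matter of lower prices and more choice. High-quality sellers charge higher markups, so they sell too little relative to weak sellers. At fixed prices, hiding a weak seller can raise welfare, and so can inducing that seller to raise its price. We show that the equilibrium responses always outweigh these gains.

Our method is to add multiples of the sellers' marginal profits to the objective. These terms have mean zero in every equilibrium. With suitable multipliers, the modified objective can be bounded separately for each display and price vector, so the upper bounds require no equilibrium computation.

Uncertainty about rivals has been studied for homogeneous goods [1,2,4,13]. Later work on logit platforms treats announced displays or partitions of the market [5,8]. We know of no earlier optimality result for the logit Bertrand game that covers overlapping, unannounced displays. Section 6 gives a fuller comparison.

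Our contributions, all for the model of Sections 2 and 3, are as follows.

- For any qualities, displaying all products maximizes social welfare over all randomized mechanisms and all their equilibria. Each unit of expected sales lost costs at least one unit of welfare (Theorem 2).
- For any number of sellers of equal quality, we determine the maximum equilibrium revenue. It is attained by rotating among displays of two consecutive sizes, with no signals (Theorem 3). With two or more such sellers, always showing a single product is never optimal.
- For any qualities, the best quality-order mechanism earns at least $7/8$ of the revenue of every randomized mechanism (Theorem 4).
- For each top quality $\theta_1\ge2.97$, the relative gain from randomization is largest with two identical sellers. The largest ratio over these markets lies between $1.06$ and $1.07$ (Theorem 5).

## 2 Preliminaries

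There are $n$ sellers $\mathbb S=\{1,\dots,n\}$ with real qualities $\theta_1\ge\dots\ge\theta_n$, zero costs and unlimited supply. Seller $i$ charges $p_i\ge0$, and we write $a_i=e^{\theta_i-p_i}$. A buyer who is shown $S\subseteq\mathbb S$ buys nothing with probability $q_0$ and buys product $i$ with probability $q_i$, where
$$q_0=\frac1{1+\sum_{j\in S}a_j},\qquad q_i=a_iq_0\ \ (i\in S),\qquad q_i=0\ \ (i\notin S).$$
The buyer's expected utility is $-\log q_0$. Revenue and social welfare are
$$re(S,\mathbf p)=\sum_ip_iq_i,\qquad sw(S,\mathbf p)=-\log q_0+re(S,\mathbf p).$$
Sums run over sellers unless stated otherwise. A term with a factor $q_i$ is read as zero when $i\notin S$.

We use the notation
$$T_i=e^{\theta_i-1},\qquad x_i=p_i-1,\qquad s_i=1-\frac1{p_i},\qquad w_i=W(T_i),$$
where $W$ is the inverse of $w\mapsto we^w$. Let $V$ be the inverse of the increasing function $s\mapsto se^{s/(1-s)}$ on $[0,1)$. The following result is known.

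**Theorem 1 ([9,15]).** *If a fixed set $S$ is displayed, the Bertrand game among its sellers has a unique pure Nash equilibrium. It satisfies $q_i=s_i=V(T_iq_0)$ for $i\in S$, where $q_0$ is the unique solution of $q_0+\sum_{i\in S}V(T_iq_0)=1$.*

In this equilibrium,
$$q_i=\frac{x_i}{1+x_i},\qquad T_iq_0=\frac{x_ie^{x_i}}{1+x_i},\qquad re=\sum_{i\in S}x_i. \tag{1}$$
Bars, as in $\bar p_i,\bar x_i,\bar q_i,\overline{sw}$, refer to the equilibrium for $S=\mathbb S$. Let $R_k$ be the equilibrium revenue for $S=\{1,\dots,k\}$, and let $R^*=\max_kR_k$. A seller displayed alone charges $1+w_i$ and earns $w_i$, so $R_1=w_1$. Our proofs do not use the optimality theorems of [15].

## 3 Bertrand Competition Game with Random Displays

A *randomized segmentation mechanism* is a publicly known joint distribution of a display $S$ and one private signal for each seller. It is independent of the buyer's private tastes. Sellers observe their signals and set prices simultaneously, possibly at random. The buyer then chooses from $S$.

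For example, the platform may choose any bipartite network between the sellers and a population of identical buyers. It may then let each seller charge different prices to certain groups of buyers, with groups that differ across sellers.

An *equilibrium outcome* is the distribution of $(S,\mathbf p)$ in a Bayes–Nash equilibrium of some mechanism. We write $RE=\mathbb E[re]$ and $SW=\mathbb E[sw]$. Our upper bounds hold for every equilibrium. When we say that a mechanism attains a value, we mean that it has an equilibrium with that value.

The marginal profit of seller $i$ is
$$D_i=\frac{\partial(p_iq_i)}{\partial p_i}=q_i\bigl(1-p_i(1-q_i)\bigr).$$
We call a distribution of $(S,\mathbf p)$ *stationary* if $\mathbb E[D_i\mid p_i]=0$ for every $i$.

**Lemma 1.** *Every equilibrium outcome is stationary. In a stationary distribution, almost surely on the event $i\in S$, we have $p_i>1$ and*
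$$s_i=\frac{\mathbb E[q_i^2\mid p_i]}{\mathbb E[q_i\mid p_i]}. \tag{2}$$

Thus a seller prices as in Theorem 1, with its market share replaced by the sales-weighted average share. The next lemma says that no mechanism makes competition stronger than full display does.

**Lemma 2.** *In a stationary distribution, almost surely $q_0\ge\bar q_0$, and $\bar p_i\le p_i\le1+w_i$ for every $i\in S$.*

Both lemmas are proved in Appendix A. Since displayed prices lie in a compact interval, all expectations below are finite.

## 4 Optimal Segmenting Mechanisms

### 4.1 Social Welfare Maximization

**Theorem 2.** *For any qualities, every equilibrium outcome satisfies*
$$SW\le\overline{sw}-\bigl(\mathbb E[q_0]-\bar q_0\bigr)\le\overline{sw}.$$
*Moreover, $SW=\overline{sw}$ if and only if $S=\mathbb S$ and $\mathbf p=\bar{\mathbf p}$ almost surely.*

*Proof.* Give seller $i$ the constant multiplier
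$$\mu_i=\frac{1-2\bar q_i}{1-\bar q_i+\bar q_i^2}.$$
It is negative exactly when the seller holds more than half of the market under full display. We prove the following pointwise inequality in Appendix B, by expressing the change in welfare through relative entropy.

**Lemma 3.** *For every $(S,\mathbf p)$ with $q_0\ge\bar q_0$,*
$$sw(S,\mathbf p)+\sum_i\mu_iD_i\le\overline{sw}-(q_0-\bar q_0).$$

By Lemma 2, the hypothesis holds almost surely. By Lemma 1, each $D_i$ has mean zero. Taking expectations gives the bound.

If $SW=\overline{sw}$, then $q_0=\bar q_0$ almost surely. Since $p_i\ge\bar p_i$ for every displayed seller, this forces $S=\mathbb S$ and $\mathbf p=\bar{\mathbf p}$. ∎

Since $q_0\ge\bar q_0$, full display also maximizes revenue plus $\beta$ times buyer utility for every $\beta\ge1$. This fails for each $\beta\in[0,1)$. With two sellers of large equal quality $\theta$, full display yields $\beta\theta+O(1)$, while a single seller yields at least $\theta-O(\log\theta)$.

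### 4.2 Revenue Maximization

Revenue behaves differently. Consider two sellers with quality $\theta=2.2+\log2.16\approx2.9701$. Displaying one of them earns less than $1.539$, and so does displaying both. Now show one seller, chosen at random, to about $54.5\%$ of the buyers, and show both to the rest. It is then an equilibrium for both sellers to charge $2.2$, and revenue exceeds $1.632$. We verify this example in the proof of Theorem 5.

We now show that a mechanism of this kind is optimal whenever qualities are equal. There are three steps.

- We bound sales in terms of prices, using the fact that the number of displayed products is an integer (Lemma 4).
- We show that the bound is convex, so that price dispersion cannot help (Lemma 5).
- We construct a mechanism that meets the bound and rule out all price deviations (Lemma 6).

For an integer $k\ge1$ and $s=1-1/p$, define
$$f_k(p,v)=1+\frac{sv(v+k)(v+k+1)-v^2}{k(k+1)}.$$
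The first step holds for arbitrary qualities.

**Lemma 4.** *Fix $k\ge1$ and $\underline p\ge0$, and let $J=\{i\in S:p_i\ge\underline p\}$. Every stationary distribution satisfies*
$$\mathbb E\Bigl[\sum_{i\in J}q_if_k(p_i,1/a_i)+\sum_{i\in S\setminus J}q_i\Bigr]\le1.$$
*Equality holds if, almost surely, $J=S$, $|S|\in\{k,k+1\}$, and all displayed products have the same $a_i$.*

For the rest of this subsection, let $n\ge2$ and $\theta_i=\theta$ for all $i$. Write $w=W(e^{\theta-1})$, $v=e^{p-\theta}$ and $f_k(p)=f_k(p,e^{p-\theta})$.

**Lemma 5.** *Each function $f_k(p)$ is strictly convex on $p\ge1$.*

The proofs of Lemmas 4 and 5 are in Appendix C.

Let $P_k$ be the equilibrium price when a fixed set of $k$ sellers is displayed. It is the unique solution of $s=1/(v+k)$, so $1+w=P_1>\dots>P_n>1$. For $p\in[P_{k+1},P_k]$ we have $1/(v+k+1)\le s\le1/(v+k)$. Hence there is a unique $\alpha\in[0,1]$ with
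$$\frac{\alpha k}{v+k}\Bigl(\frac1{v+k}-s\Bigr)=\frac{(1-\alpha)(k+1)}{v+k+1}\Bigl(s-\frac1{v+k+1}\Bigr). \tag{3}$$
The *rotation mechanism for $p$* displays a uniformly random set of $k$ sellers with probability $\alpha$, and a uniformly random set of $k+1$ sellers otherwise. It sends no signals.

Equation (3) says that the outcome in which everyone charges $p$ is stationary. Stationarity alone does not give an equilibrium, because a seller who is sometimes shown alone might prefer a much higher price. Appendix D rules this out in the cases we need.

**Lemma 6.** *Let $p\in[P_{k+1},P_k]$, and suppose that $k\ge2$ or $p\ge w$. Under the rotation mechanism for $p$, it is a Nash equilibrium for every seller to charge $p$.*

**Theorem 3.** *Suppose that $n\ge2$ sellers have equal quality, and let $F=\max\{f_1,\dots,f_{n-1}\}$. The maximum revenue over all equilibrium outcomes is*
$$\max_{P_n\le p\le P_1}\frac{p}{F(p)}.$$
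*The maximizer $p^\circ$ is unique. The rotation mechanism for $p^\circ$ attains this revenue in a symmetric pure equilibrium.*

*Proof.* Take $p\in[P_{k+1},P_k]$, and apply Lemma 4 with $\underline p=0$ to the stationary rotation outcome. Its total expected sales $Q$ satisfy $Qf_j(p)\le1$ for all $j$, with equality for $j=k$. Thus $F(p)=f_k(p)=1/Q>1$, and its revenue is $p/F(p)$. In particular, $P_k/F(P_k)=R_k$ for $1\le k\le n$.

Now take any equilibrium outcome with total expected sales $Q>0$. Its sales-weighted mean price $\hat p=RE/Q$ lies in $[P_n,P_1]$ by Lemma 2. Lemmas 4 and 5 and Jensen's inequality give $Qf_k(\hat p)\le1$ for every $k$. Hence $RE\le\hat p/F(\hat p)$.

Let $r$ be the maximum of $p/F(p)$. The function $rF(p)-p$ is nonnegative and strictly convex on $[P_n,P_1]$, so it has only one zero $p^\circ$. Finally, $p^\circ>r\ge R_1=w$, so Lemma 6 applies. ∎

**Corollary 1.** *With $n\ge2$ sellers of equal quality, the optimal revenue exceeds $R^*$ if and only if $p^\circ\notin\{P_1,\dots,P_n\}$. This happens whenever $R^*=R_1$, and whenever two display sizes attain $R^*$.*

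*Proof.* The first claim and the claim about ties follow from the uniqueness of $p^\circ$. At $p=P_1$ we have $s=1/(1+v)$ and $p=(1+v)/v$. Substitution gives $f_1/p=v$ and $f_1'=v+v^2+v^3/2$. So $p/f_1(p)$ has negative derivative at $P_1$, and $p^\circ\ne P_1$. ∎

## 5 Extensions to Arbitrary Qualities

We now bound the revenue gain when qualities differ. We use two consequences of (2), proved in Appendix E. For $c>0$ define
$$G_c(T)=\max_{x\ge0}\Bigl(Txe^{-x}-\frac{cx}{1+x}\Bigr),\qquad y_i(x)=1+x-\frac{xe^x}{T_i}.$$
Note that $y_i>0$ on $[0,w_i]$.

**Lemma 7.** *Consider an equilibrium outcome, and let $u=\mathbb E[q_0]$.*

*(a) For every $c>0$,*
$$RE\le1-u\Bigl(1-c(1-u)-\sum_iG_c(T_i)\Bigr).$$

*(b) If $\lambda>0$ and $y_i\le\lambda$ on $[0,w_i]$ for every $i\ge2$, then*
$$RE\le\lambda+\max_{0\le x\le w_1}x\Bigl(1-\frac{\lambda}{y_1(x)}\Bigr).$$

Which fixed display we compare with depends on the size of $R^*$. For small $R^*$ we use full display. Near $R^*=1$ we use all top-$k$ displays together. For large $R^*$, one or two products suffice. The next three lemmas hold for every equilibrium outcome and are proved in Appendices F–H.

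**Lemma 8.** *If $R_n\le0.88$, then $RE\le\frac{17}{15}R_n$.*

**Lemma 9.** *If $0.88\le R^*\le1$, then $RE\le\frac87R^*$.*

**Lemma 10.** *If $R^*\ge1$, then $RE\le\frac87R^*$.*

Since $R_n\le R^*$ and $17/15<8/7$, they give the main result of this section.

**Theorem 4.** *For any number of sellers and any qualities, every equilibrium outcome satisfies $RE\le\frac87R^*$.*

When the best product has high quality, we can identify the worst market exactly. We will use the following scaling property. If $\rho\ge w_1$ and $\xi\in[0,1]$, then $T_1\le\rho e^\rho$ gives
$$\frac{y_1(\rho\xi)}\rho\le Y(\xi,\rho):=\xi+\frac{1-\xi}\rho+\xi\,\frac{1-e^{-\rho(1-\xi)}}\rho. \tag{4}$$
Equality holds when $\rho=w_1$. Each term of $Y$ is nonincreasing in $\rho$.

**Theorem 5.** *Fix $\theta_1\ge2.97$. Over all markets with top quality $\theta_1$ and all their equilibrium outcomes, $RE/R^*$ is maximized by two sellers of quality $\theta_1$ under the optimal rotation mechanism. This maximum is less than $1.07$. It exceeds $1.06$ at $\theta_1=2.2+\log2.16$.*

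*Proof.* First consider two sellers of quality $\theta_1$. Let $r$ be their optimal revenue, and note that $w=w_1>1.5389$. By (1), $R_2<2$ and
$$\frac{R_2e^{R_2/2}}{2-R_2}=we^w.$$
The left side increases in $R_2$. The function $(2-w)e^{w/2}$ is decreasing and is below $1$ at $w=1.5389$. Hence $R_2<w=R^*$.

By Corollary 1, $p^\circ$ lies strictly between $P_2$ and $P_1$. The convex function $rf_1(p)-p$ therefore has a local minimum of zero at $p^\circ$. It follows that $p\le rf_1(p)$ for all $p\ge1$.

Now consider any market with top quality $\theta_1$. For $p\ge3/2$ we have $s\ge1/3$, so
$$2\bigl(f_1(p,v)-1\bigr)=sv^3+(3s-1)v^2+2sv$$
increases in $v$. Since $1/a_i\ge e^{p_i-\theta_1}$, we obtain $p_i\le rf_1(p_i,1/a_i)$ whenever $p_i\ge3/2$. Lower prices satisfy $p_i<r$. Lemma 4 with $k=1$ and $\underline p=3/2$ gives $RE\le r$. As $R^*\ge w$, the first claim follows.

Lemma 7(b) with $\lambda=\max_{[0,w]}y_1$ gives $r/w\le\max_\xi Y(\xi,w)$. This bound is largest at $\theta_1=2.97$. There the maximum of $y_1$ is $P-1+1/P<1.645$, where $P=W(e^{2.97})\approx2.1873$. Thus $r/w<1.645/1.5389<1.07$.

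Finally, take $\theta_1=2.2+\log2.16$. Then $we^w=2.16e^{1.2}$, which gives $w<1.539$. At $p=2.2$ we have $v=1/2.16$ and $s=6/11$, so $1/(v+2)<s<1/(v+1)$ and Lemma 6 applies. Since $f_1(2.2)<1.348$, revenue exceeds $1.632>1.06\times1.539$. ∎

## 6 Related Work

The closest work is that of Zheng and Srikant [15]. Their Bertrand welfare theorem is the special case of Theorem 2 in which the display is deterministic. Their revenue theorem identifies the best deterministic display. Theorems 3–5 show that it can be beaten, and they bound the gain.

Etesami [8] extends their model to arriving buyers and inventories. His online policies may randomize, but the sellers play the equilibrium of each realized assortment. He also studies equilibrium existence on bipartite graphs and approximately optimal partitions into pools. Chen et al. [5] study a platform that partitions the sellers and divides traffic among the groups. In our model a partition only averages deterministic outcomes. The gain comes from overlapping displays that share a price.

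The idea that a mixture of captive and comparing buyers softens competition goes back to Varian [13] and Burdett and Judd [4]. Armstrong and Vickers [1] treat general patterns of consideration. Bergemann, Brooks and Morris [2] bound prices over all information structures, for a given distribution of the number of quotes. These papers concern homogeneous goods. With logit demand an additional product also creates value, and this trade-off determines the optimal distribution of display sizes in Theorem 3.

Other papers give the platform instruments that we exclude. Elliott et al. [7] design access and information using buyers' valuations. Li [10] shows that valuation-dependent displays can raise social welfare above full display in duopoly. Theorem 2 shows that, under logit demand, this is impossible without information about tastes. Yang, Horel and Dahleh [14] study rotation that depends on prices. Cowan [6] shows that a monopolist's price discrimination across logistic demands raises welfare, so information given to sellers need not be harmful.

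Our equilibrium outcomes are Bayes correlated equilibria in the sense of Bergemann and Morris [3], with the distribution of the state also chosen by the designer. Certifying optimality through multipliers on first-order conditions is a known method; see Smolin and Yamashita [12]. Our contribution is the particular multipliers and inequalities. The proof of Lemma 2 follows the monotone reasoning of Milgrom and Roberts [11].

## 7 Conclusion and Future Work

We have studied whether a platform should show different products to identical logit buyers when sellers compete in prices. It should not if it maximizes social welfare. If it maximizes revenue, rotation can help and is optimal for equal qualities, but a quality-order mechanism always retains $7/8$ of the optimum.

We have not determined the exact worst-case revenue ratio over all markets, which lies in $(1.06,\,8/7]$. Nor have we found the revenue-optimal mechanism for unequal qualities. It would be interesting to know whether private signals are ever needed there.

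## A Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* A seller can replace its equilibrium price by any measurable function of that price. Hence, almost surely, $p_i$ maximizes the continuous function
$$p'\mapsto\mathbb E\bigl[p'q_i(S,p',\mathbf p_{-i})\mid p_i\bigr].$$
Otherwise some rational $p'$ would be a profitable replacement on an event of positive probability.

If $\Pr(i\in S\mid p_i)=0$, stationarity is trivial. If not, the function is zero at $0$ and positive elsewhere, so the maximum is interior. Differentiating under the expectation gives $\mathbb E[D_i\mid p_i]=0$.

In any stationary distribution, $\mathbb E[q_i\mid p_i]=p_i\,\mathbb E[q_i(1-q_i)\mid p_i]$. The left side is positive almost surely on $i\in S$. This yields $p_i>1$ and (2). ∎

*Proof of Lemma 2.* Since $q_i\le a_i/(1+a_i)$, equation (2) gives $x_i\le a_i=T_ie^{-x_i}$. Thus $x_i\le w_i$.

Let $z$ be the essential infimum of $q_0$. It is positive because $a_i\le e^{\theta_i}$. A displayed seller has $q_i\ge a_iz$, so (2) gives $s_i\ge a_iz$. Since $x_i=s_i/(1-s_i)$, this says that $s_i\ge V_i:=V(T_iz)$. Consequently,
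$$a_iz=T_ize^{-s_i/(1-s_i)}\le T_ize^{-V_i/(1-V_i)}=V_i.$$
Hence $z/q_0\le z+\sum_iV(T_iz)$ almost surely. The essential supremum of the left side is $1$. The right side increases in $z$ and equals $1$ at $\bar q_0$. Therefore $z\ge\bar q_0$, and $s_i\ge V(T_i\bar q_0)=1-1/\bar p_i$. ∎

## B Proof for Lemma 3

Let $\eta=\log(q_0/\bar q_0)\ge0$. For $i=0,\dots,n$ put
$$\delta_i=q_i-\bar q_i,\qquad\kappa_i=q_i\log\frac{q_i}{\bar q_i}-\delta_i,$$
with $0\log0=0$. By Taylor's theorem,
$$\kappa_i=\frac{\delta_i^2}{2\zeta_i}\quad\text{for some $\zeta_i>0$ between $q_i$ and $\bar q_i$.} \tag{5}$$

**An identity.** A displayed seller has $p_i-\bar p_i=\eta-\log(q_i/\bar q_i)$. So every seller, displayed or not, satisfies
$$p_iq_i=q_i(\bar p_i+\eta)-\kappa_i-\delta_i. \tag{6}$$
Summing (6) and using $\sum_{i\ge1}\delta_i=-\delta_0$, we get
$$sw-\overline{sw}=-\delta_0-\eta q_0+\sum_i\bigl[(\bar p_i-2)\delta_i-\kappa_i\bigr].$$
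Next substitute (6) into $D_i=q_i-(1-q_i)p_iq_i$. Using $1-q_i=1/\bar p_i-\delta_i$ and $\bar p_i\bar q_i=\bar x_i$, we get
$$D_i=\Bigl(\bar x_i+\frac1{\bar p_i}\Bigr)\delta_i+\bar x_i\delta_i^2+\Bigl(\frac1{\bar p_i}-\delta_i\Bigr)\kappa_i-\eta q_i(1-q_i).$$
The multipliers satisfy $\mu_i(\bar x_i+1/\bar p_i)=2-\bar p_i$, or equivalently $1-\mu_i/\bar p_i=\bar x_i(1+\mu_i)$. The terms linear in $\delta_i$ therefore cancel, and
$$sw+\sum_i\mu_iD_i-\overline{sw}=-\delta_0-\eta\Bigl[q_0+\sum_i\mu_iq_i(1-q_i)\Bigr]-\sum_i\Phi_i, \tag{7}$$
where
$$\Phi_i=\bar x_i\bigl[(1+\mu_i)\kappa_i-\mu_i\delta_i^2\bigr]+\mu_i\delta_i\kappa_i.$$
It remains to show that the bracket in (7) and each $\Phi_i$ are nonnegative.

**The bracket.** The function $\mu(q)=(1-2q)/(1-q+q^2)$ decreases from $1$ to $-1$ on $[0,1]$, and $\mu(1-q)=-\mu(q)$. If all $\bar q_i\le1/2$, every term in the bracket is nonnegative.

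Otherwise $\bar q_1>1/2$. For $j\ge2$ we then have $\bar q_j<1-\bar q_1$, so $\mu_j\ge|\mu_1|$. Also $1-q_j\ge q_1$. Therefore
$$q_0+\sum_{j\ge2}\mu_jq_j(1-q_j)\ge|\mu_1|q_1\Bigl(q_0+\sum_{j\ge2}q_j\Bigr)=|\mu_1|q_1(1-q_1).$$

**The terms $\Phi_i$.** We drop the index and use (5) in three cases.

- Suppose $\bar q\le1/2$ and $\delta\ge0$. Then $\mu\in[0,1]$ and $\kappa\ge\delta^2/2$. Hence $(1+\mu)\kappa\ge\mu\delta^2$, and $\Phi\ge0$.
- Suppose $\bar q\le1/2$ and $\delta<0$. Then $\kappa\ge\delta^2$ and $\delta\ge-\bar q\ge-\bar x$. Hence $\Phi\ge\bar x(\kappa-\mu\delta^2)\ge0$.
- Suppose $\bar q>1/2$. Then $\mu\in(-1,0)$, $\bar x>1$ and $\Phi=\bar x(1+\mu)\kappa+|\mu|(\bar x\delta^2-\delta\kappa)$. This is nonnegative if $\delta\le0$. If $\delta>0$, then $\kappa\le\delta^2$ and $\delta<\bar x$, so it is again nonnegative. ∎

## C Proofs for Lemmas 4 and 5

*Proof of Lemma 4.* Put $K=k(k+1)$, $v_i=1/a_i$ and $g_i=v_i(v_i+k)(v_i+k+1)$. Both $g_i$ and the condition $p_i\ge\underline p$ depend only on $p_i$. So (2) lets us replace $s_i$ by $q_i$ in expectation:
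$$K\,\mathbb E\sum_{i\in J}q_i\bigl(f_k(p_i,v_i)-1\bigr)=\mathbb E\sum_{i\in J}\bigl(q_i^2g_i-q_iv_i^2\bigr).$$
Let $m=|J|$ and $A=\sum_{i\in S}a_i$. Since $q_iv_i=q_0$ and $1-q_0=Aq_0$, the last sum equals
$$q_0^2\Bigl[(2k+1)m+K\sum_{i\in J}a_i-A\sum_{i\in J}v_i\Bigr].$$
By Cauchy–Schwarz, $A\sum_{i\in J}v_i\ge m^2$. Since $m$ is an integer, $(m-k)(m-k-1)\ge0$, which says that $(2k+1)m-m^2\le K$. The sum is therefore at most $Kq_0^2(1+A)=Kq_0$.

Dividing by $K$ and adding $\mathbb E\sum_iq_i=1-\mathbb E[q_0]$ proves the bound. Under the stated conditions, every step is an equality. ∎

*Proof of Lemma 5.* We have $K(f_k-1)=sv^3+(2k+1)sv^2+Ksv-v^2$. With $t=1/p\in(0,1]$, differentiation in $p$ gives
$$(sv^j)''=v^j\bigl(j^2(1-t)+2jt^2-2t^3\bigr)\ge0\qquad(j\ge1).$$
For $j=2$, the factor in parentheses equals $2+2(1-t)(1-t+t^2)\ge2$. Hence $Kf_k''\ge\bigl(2(2k+1)-4\bigr)v^2>0$. ∎

## D Proof for Lemma 6

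Let one seller charge $p'$ while the others charge $p$, and put $a=e^{\theta-p}$ and $b=e^{\theta-p'}$. When displayed, this seller has share $1-\ell$, where $\ell$ is one of
$$\ell_1=\frac{1+(k-1)a}{1+(k-1)a+b}<\ell_2=\frac{1+ka}{1+ka+b}.$$
Let $d$ be its expected demand and $\pi=p'd$ its profit. Let $\hat{\mathbb E}$ denote expectation weighted by its share, and put $\hat\ell=\hat{\mathbb E}[\ell]$. Then
$$\pi'=d\,(1-p'\hat\ell),\qquad\pi''=d\,\bigl(-2\hat\ell+p'\,\hat{\mathbb E}[2\ell^2-\ell]\bigr).$$
The weighted variance of $\ell$ is $(\hat\ell-\ell_1)(\ell_2-\hat\ell)$. At a critical point $\hat\ell=1/p'$, and so
$$\pi''=d\,(2\Delta-1),\qquad\Delta=\Bigl(1-\frac{\ell_1}{\hat\ell}\Bigr)(\ell_2-\hat\ell).$$
Both factors of $\Delta$ lie in $[0,1)$. We show that $\Delta<1/2$ at every critical point.

If $k\ge2$, then $\ell_1>\ell_2/2\ge\hat\ell/2$, so the first factor is less than $1/2$.

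If $k=1$, then $w\le p\le1+w$, and $a=we^{1+w-p}\in[w,ew]$. There are two cases.

- Suppose $p'\le p$. Then $b\ge a$ and $\hat\ell\ge1/(1+a)$, so
$$\ell_2-\hat\ell\le\frac{1+a}{1+2a}-\frac1{1+a}=\frac{a^2}{(1+a)(1+2a)}<\frac12.$$
- Suppose $p'>p$. From $\ell_1\le\hat\ell$ we get $p'\le1+b$, which means $p'\le1+w$. Thus $w\le p'\le1+w$ and $w\le b\le ew$. It follows that
$$\Delta\le\Bigl(1-\frac w{1+ew}\Bigr)\Bigl(\frac{1+ew}{1+(e+1)w}-\frac1{1+w}\Bigr)=\frac{1+(e-1)w}{1+w}\cdot\frac{ew}{1+ew}\cdot\frac w{1+(e+1)w}.$$
This is less than $(e-1)/(e+1)<1/2$.

Every critical point is thus a strict local maximum, so there is at most one. By (3), $p$ is a critical point. Since $\pi$ vanishes at $0$ and at infinity, $p$ is the global maximizer. ∎

## E Proof for Lemma 7

Put $z_i=s_i/a_i$. Since $q_i^2=a_iq_iq_0$, equation (2) becomes
$$\mathbb E\bigl[q_i(q_0-z_i)\mid p_i\bigr]=0. \tag{8}$$

(a) Summing (8) gives $\mathbb E\sum_iq_iz_i=\mathbb E[q_0(1-q_0)]\le u(1-u)$. For $i\in S$,
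$$q_i(x_i-cz_i)=q_0(a_ix_i-cs_i)\le q_0G_c(T_i).$$
Also $G_c\ge0$. Hence
$$RE=1-u+\mathbb E\sum_iq_ix_i\le1-u+cu(1-u)+u\sum_iG_c(T_i).$$

(b) For a displayed seller, $1-z_i=y_i(x_i)/p_i$, which is bounded away from zero by Lemma 2. Convexity gives
$$\frac1{1-q_0}\ge\frac1{1-z_i}+\frac{q_0-z_i}{(1-z_i)^2}.$$
Multiply by $q_i$, sum over $i\in S$ and use (8). This gives $\mathbb E\sum_ip_iq_i/y_i(x_i)\le1$. Therefore
$$RE\le\lambda+\mathbb E\sum_ip_iq_i\Bigl(1-\frac\lambda{y_i(x_i)}\Bigr).$$
The terms with $i\ge2$ are nonpositive. For seller 1, equation (2) and Jensen's inequality give $p_1\mathbb E[q_1\mid p_1]\le p_1s_1=x_1$ at prices at which it may be displayed. Its term is therefore at most the stated maximum, which is nonnegative because $x=0$ is allowed. ∎

## F Proof for Lemma 8

Let $\varepsilon=2/15$ and $c=\varepsilon/\bar q_0$. Since $xe^{-x}\le\min\{x/(1+x),\,1/e\}$, we have
$$G_c(T)\le\frac{(T-c)^+}{e}. \tag{9}$$
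For $t\in[0,1]$, the bound $e^t\le1+t+(e-2)t^2$ gives $e^t-et\le(1-t)(1-2t/3)$. Moreover,
$$2(1+t)-15t(1-t)(1-2t/3)=(1-3t)^2(2-t)+t^2(1-t)\ge0.$$
Together these show that
$$\frac{te^t}{1+t}-\varepsilon\le\frac{et^2}{1+t}.$$
Apply this with $t=\bar x_i\le R_n<1$. By (1) and (9), $\bar q_0G_c(T_i)\le\bar x_i\bar q_i$. Summing gives $\bar q_0\sum_iG_c(T_i)\le R_n-(1-\bar q_0)$. Since $1-\bar q_0\le R_n$,
$$\bar q_0\Bigl(1-c(1-\bar q_0)-\sum_iG_c(T_i)\Bigr)\ge1-(1+\varepsilon)R_n>0.$$
Keeping $c$ fixed and replacing $\bar q_0$ by $u\ge\bar q_0$ does not decrease either positive factor on the left. Lemma 7(a) now gives $RE\le(1+\varepsilon)R_n$. ∎

## G Proof for Lemma 9

Write $\rho=R^*$ and $\tau=\rho e^\rho$. We first show that for every $k$,
$$\sum_{i\le k}T_i\le\tau+(k-1)\frac{\rho^3}{2-\rho}. \tag{10}$$
Consider the equilibrium of the top $k$ sellers, in which $\sum_{i\le k}x_i=R_k\le\rho$. By concavity of $x/(1+x)$,
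$$q_0\ge1-\frac{k\rho}{k+\rho}=\frac1{h(k)},\qquad h(k)=\frac{k+\rho}{k(1-\rho)+\rho}.$$
Let $\gamma=(e^\rho-1-\rho)/\rho\in(0,1)$, so that $e^x\le1+x+\gamma x$ on $[0,\rho]$. By (1), $T_iq_0\le x_i+\gamma x_iq_i$. Also $\sum_{i\le k}x_iq_i=R_k-1+q_0$. With $b=\rho-\gamma(1-\rho)\in(0,\rho]$, we obtain
$$\sum_{i\le k}T_i\le\gamma+\frac b{q_0}\le\gamma+b\,h(k).$$
The function $h$ is concave, $\gamma+bh(1)=\tau$, and $h(2)-h(1)=\rho^2/(2-\rho)$. This proves (10).

Let $c$ and $B$ be the affine functions of $\rho$ with
$$(c,B)=(0.61,\,3.125)\ \text{ at }\rho=0.88,\qquad(c,B)=(1,\,4)\ \text{ at }\rho=1.$$
The functions $\rho^3/(2-\rho)$ and $4\rho e^{\rho-1}$ are convex. Checking the two endpoints shows that $c\ge\rho^3/(2-\rho)$ and $B\ge4\tau/e$ on $[0.88,1]$. Note also that $c<\tau$.

By (10), every $T_i$ is at most $\tau$, and $\sum_i(T_i-c)^+\le\tau-c$. The function $G_c$ is convex, and it vanishes on $[0,c]$ by (9), which holds for every $c>0$. Hence $\sum_iG_c(T_i)\le G_c(\tau)$.

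Put $s=x/(1+x)$. Since $(1+x)^2e^{-x}\le4/e$, we have $\tau xe^{-x}\le Bs(1-s)$. Therefore $G_c(\tau)\le(B-c)^2/(4B)$, and Lemma 7(a) yields
$$RE\le1+uL-cu^2,\qquad L=\frac{(B+c)^2}{4B}-1.$$
It suffices to prove $L\le2\sqrt{c\,(8\rho/7-1)}$, since maximizing over $u$ then gives $RE\le8\rho/7$.

The left side is convex in $\rho$ and the right side is concave, so only the endpoints need checking. At $\rho=0.88$, the left side is below $0.117$ and the right side is above $0.118$. At $\rho=1$, they are $9/16$ and $2/\sqrt7$. ∎

## H Proof for Lemma 10

Write $\rho=R^*$. From $T_i\le\rho e^\rho$ and $e^{x-\rho}\ge1+x-\rho$, every seller satisfies
$$y_i(x)\le1+x-\frac{x(1+x-\rho)}\rho=\rho+\frac1{4\rho}-\frac{(x-\rho+1/2)^2}\rho.$$
Lemma 7(b) gives $RE\le\rho+1/(4\rho)$. This is less than $8\rho/7$ when $\rho\ge4/3$.

Suppose now that $1\le\rho\le4/3$. We first bound $y_i$ for the sellers $i\ge2$, if there are any. In the equilibrium of the top two sellers, $x_2\le\rho/2$. By concavity of $x/(1+x)$, also $q_0\ge(2-\rho)/(2+\rho)$. So (1) gives
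$$T_2\le\frac{e^{\rho/2}}\beta,\qquad\beta=\frac{2-\rho}\rho\in\Bigl[\frac12,1\Bigr].$$
For $i\ge2$ and $x=\rho/2+d\ge0$, it follows that
$$y_i(x)\le1+x-\beta x(1+d)=\rho+\Bigl(\frac1{1+\beta}-\beta\Bigr)d-\beta d^2.$$
Since $2/3\le\beta(1+\beta)\le2$, the coefficient of $d$ has absolute value at most $\beta/2$. Thus $y_i(x)\le\rho+\beta/16\le17\rho/16$.

Apply Lemma 7(b) with $\lambda=17\rho/16$, and write $x=\rho\xi$ for seller 1. By (4),
$$\frac{y_1(\rho\xi)}\rho\le Y(\xi,1)=1+\xi-\xi e^{\xi-1}\le1.32-0.19\,\xi.$$
The last inequality holds because $Y(\cdot,1)$ is concave. Its tangent at $2/3$ has intercept $1+\frac49e^{-1/3}<1.32$ and slope $1-\frac53e^{-1/3}<-0.19$.

Finally,
$$\tfrac{17}{16}\,\xi-(\xi-0.08)(1.32-0.19\,\xi)=0.19\,\xi^2-0.2727\,\xi+0.1056>0,$$
because the discriminant is negative. Hence $x\bigl(1-\lambda/y_1(x)\bigr)\le0.08\rho$ on $[0,w_1]$, and
$$RE\le\Bigl(\frac{17}{16}+0.08\Bigr)\rho=1.1425\,\rho<\frac87\rho.\qquad∎$$
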